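# Uncertainty Sampling Converges to Stationary Points: A Proof by Comparing Two Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling retrains a classifier on a convex loss, yet Mussmann and Liang (2018) showed that it approaches stationary points of a smoothed, non-convex zero-one loss. Their proof approximates each retraining step by an inverse-Hessian step and controls the error with third derivatives. We give a short proof that never estimates the step. It follows one number, the gap between the minimum of the training objective and the minimum of a perturbed copy. The proof uses only gradients, and it lowers the required regularization from $n^{2/3}$ to $n^{1/2}$. We also make explicit two conditions that the original proof uses tacitly, and show that the theorem is false if either is dropped.

## 1 Introduction

An active learner that requests labels near its current decision boundary trains on a biased sample. This strategy, uncertainty sampling (Lewis and Gale, 1994), can end up better or worse than training on all the data. Mussmann and Liang (2018), henceforth ML, explain why. The expected loss gradient at a queried point is a positive multiple of the gradient of a smoothed zero-one loss $Z_r$ (their Theorem 8). Their main result is that a randomly chosen iterate is asymptotically stationary for $Z_r$ (their Theorem 10).

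The work lies between these two statements. Retraining multiplies the new gradient by a matrix that itself depends on the new point. ML remove this dependence with a bound on the step, a Taylor expansion involving third derivatives, and a comparison of two inverse Hessians. They then insert the resulting approximation into a Taylor expansion of $Z_r$.

In this paper, we replace all of these steps by one comparison. For the training objective $L_t$ and a suitable $c>0$, consider

$$\min L_t-\min\,(L_t-cZ_r).$$

This gap lies in $[0,c]$. Completing a square bounds its change when a point is added, and convexity shows that it tends to fall when $\nabla Z_r$ is large. Summing over iterations proves the theorem.

The printed statement of Theorem 10 needs a correction. Its proof takes the Hessian of $Z_r$ to be bounded on compact sets, and it omits the regularizer when bounding the Hessian of $L_t$ from above. The listed hypotheses justify neither step. We assume a weaker form of each (Assumptions 5 and 6) and give counterexamples without them. The proof of the theorem is entirely in Section 3, and the appendix contains only the counterexamples.

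## 2 Setup

Data points $z=(x,y)\sim p^*$ have labels $y\in\{-1,1\}$. Parameters $\theta\in\mathbb R^d$ classify $x$ by the sign of a score $S(x,\theta)$, and the surrogate loss is $\ell(z,\theta)=\psi(yS(x,\theta))$. All gradients are in $\theta$. Given $\lambda>0$ and labeled points $z_1,\dots,z_t$, let

$$L_t(\theta)=\sum_{i=1}^t\ell(z_i,\theta)+\lambda\|\theta\|^2,\qquad \theta_t=\arg\min L_t .$$

**Uncertainty sampling.** Fix a budget $n$, a seed size $1\le m<n$, an acceptance function $q:\mathbb R\to[0,1]$ and a scale $r>0$. The first $m$ points are independent draws from $p^*$. For $m\le t<n$, fresh draws are accepted with probability $q(S(x,\theta_t)/r)$, and the first accepted point is $z_{t+1}$. The overall acceptance probability is

$$a_r(\theta)=\mathbb E_{p^*}[q(S(x,\theta)/r)].$$

If $a_r(\theta_t)=0$, the parameters stay at $\theta_t$ from then on.

**Smoothed zero-one loss.** Let $Q_\infty=\int_{\mathbb R} q$, which we take to be positive, and let $Q(s)=Q_\infty^{-1}\int_{-\infty}^s q$. Define

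$$Z_r(\theta)=\mathbb E_{p^*}[Q(-yS(x,\theta)/r)]\in[0,1].$$

## 3 Theory

Section 3.1 bounds the effect of one arbitrary point on the gap, and Section 3.2 computes the expected gradient at a queried point. Section 3.3 combines the two into a descent inequality, which Section 3.4 sums.

### 3.1 Incremental Updates

We begin with two assumptions on the loss, for $z$ in the support of $p^*$. The second is weaker than that of ML, who bound three derivatives.

**Assumption 1 (Convex loss).** $\ell(z,\cdot)$ is convex.

**Assumption 2 (Loss regularity).** $\nabla\ell(z,\cdot)$ is $M$-Lipschitz and has norm at most $M$.

Let $F:\mathbb R^d\to[0,1]$ have a $K$-Lipschitz gradient, where $K>0$. Later, $F$ will be $Z_r$ cut off outside a ball. Define

$$c=\lambda/K,\qquad G_t=L_t-cF,\qquad V_t=\min L_t-\min G_t .$$

Since $L_t-c\le G_t\le L_t$, we have $0\le V_t\le c$. Since $L_t$ is $2\lambda$-strongly convex and $c\nabla F$ is $\lambda$-Lipschitz, $G_t$ is $\lambda$-strongly convex. Its gradient is $(Mt+3\lambda)$-Lipschitz. Let $u_t$ be its minimizer.

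**Lemma 1.** *Under Assumptions 1 and 2, for any new point $z_{t+1}$,*

$$V_{t+1}\le V_t-\nabla\ell(z_{t+1},\theta_t)\cdot(u_t-\theta_t)+\frac{M^2}{2\lambda}.$$

*Proof.* Write $l=\ell(z_{t+1},\theta_t)$ and $g=\nabla\ell(z_{t+1},\theta_t)$. Evaluating $L_{t+1}$ at $\theta_t$ gives $\min L_{t+1}\le\min L_t+l$. For every $u$, strong convexity of $G_t$ and convexity of the loss give

$$
\begin{aligned}
G_{t+1}(u)&\ge \min G_t+\tfrac\lambda2\|u-u_t\|^2+l+g\cdot(u-\theta_t)\\
&\ge \min G_t+l+g\cdot(u_t-\theta_t)-\frac{\|g\|^2}{2\lambda},
\end{aligned}
$$

where the second line completes the square in $u-u_t$. Minimize over $u$ and subtract. ∎

The vector $u_t-\theta_t$ is determined before $z_{t+1}$ is drawn. The new point therefore enters the bound only linearly, through its gradient.

### 3.2 Updates of Uncertainty Sampling

To average that gradient, we use the remaining assumptions of ML.

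**Assumption 3 (Acceptance and local linearity).** $q$ is continuous and even, and $q(s)=0$ for $|s|\ge M_q$. Also, $\psi'(s)=\psi'(0)$ for $|s|\le m_\psi$, and $r\le m_\psi/M_q$.

**Assumption 4 (Score and support).** $S$ is smooth and $p^*$ has bounded support.

Put $\kappa=-\psi'(0)Q_\infty r$. The next statement is Theorem 8 of ML. We include their calculation in pointwise form.

**Theorem 2.** *Under Assumptions 3 and 4, if $a_r(\theta)>0$ and $z$ is queried at parameters $\theta$, then*

$$\mathbb E[\nabla\ell(z,\theta)]=\frac{\kappa}{a_r(\theta)}\nabla Z_r(\theta).$$

*Proof.* Wherever $q(S/r)\neq0$, we have $\psi'(yS)=\psi'(0)$. As $q$ is even,

$$q(S/r)\,\nabla\ell=\psi'(0)\,q(S/r)\,y\nabla S=\kappa\,\nabla\big[Q(-yS/r)\big].$$

Integrate against $p^*$ and divide by $a_r(\theta)$. The gradient commutes with the integral because it is jointly continuous in $(x,\theta)$ and the support is compact. ∎

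### 3.3 Descent

From now on $\psi'(0)<0$, so that $\kappa>0$. We need the first of the two tacit conditions.

**Assumption 5 (Smooth objective).** $\nabla Z_r$ is Lipschitz on bounded sets.

This follows from the bound on $\nabla^2Z_r$ that ML use. By the last display, it also holds whenever $q$ is Lipschitz.

Fix $C>0$. Choose a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|\theta\|\le C+1$, and take $F=\chi Z_r$. The constant $K$ then depends only on $Z_r$ and $C$. Write $\mathbb E_t$ for expectation given $z_1,\dots,z_t$.

**Lemma 3 (Descent).** *Under Assumptions 1–5, if $m\le t<n$, $\|\theta_t\|\le C$ and $a_r(\theta_t)>0$, then*

$$\mathbb E_t[V_{t+1}]\le V_t-\frac{\kappa c\,\|\nabla Z_r(\theta_t)\|^2}{2(Mt+3\lambda)}+\frac{M^2}{2\lambda}.$$

*Proof.* Since $\nabla L_t(\theta_t)=0$, we have $\nabla G_t(\theta_t)=-c\nabla Z_r(\theta_t)$. Hence

$$c\,\nabla Z_r(\theta_t)\cdot(u_t-\theta_t)\ \ge\ G_t(\theta_t)-\min G_t\ \ge\ \frac{c^2\|\nabla Z_r(\theta_t)\|^2}{2(Mt+3\lambda)}.$$

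The first inequality is convexity of $G_t$. The second is the decrease guaranteed by one gradient step on $G_t$ with step size $1/(Mt+3\lambda)$. Now take $\mathbb E_t$ in Lemma 1, apply Theorem 2, and use $a_r\le1$. ∎

### 3.4 Convergence

Following ML, draw $\tilde t\in\{m,\dots,n-1\}$ independently of the run with $\mathbb P(\tilde t=t)\propto1/t$, and set $\tilde\theta_n=\theta_{\tilde t}$. Call an iterate *bad* if $\|\theta_t\|>C$ or $a_r(\theta_t)=0$. Let $\delta_{C,r,n}$ be the probability that one of $\theta_m,\dots,\theta_n$ is bad.

The second tacit condition says that the regularizer does not outweigh the data.

**Assumption 6 (Regularization does not dominate).** $\mathbb P(\tilde t<\lambda)\to0$ as $n\to\infty$.

When $m=o(n)$, it suffices that $\lambda=O(m)$. ML suggest $\lambda\le m$ informally, and the bound $\|\nabla^2L_t\|\le Mt$ in their proof forces $2\lambda\le Mm$.

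**Theorem 4 (Convergence to stationary points).** *Suppose Assumptions 1–5 hold and $\psi'(0)<0$. For all $C,\epsilon>0$,*

$$\mathbb P\big(\|\nabla Z_r(\tilde\theta_n)\|\ge\epsilon\big)\le\delta_{C,r,n}+\mathbb P(\tilde t<\lambda)+\frac{(M+3)\,(2+KM^2n/\lambda^2)}{\kappa\,\epsilon^2\ln(n/m)}.$$

*In particular, if Assumption 6 holds, $\lambda=\Omega(\sqrt n)$, $m=o(n)$, and $\delta_{C,r,n}\to0$ for some $C$, then $\nabla Z_r(\tilde\theta_n)\to0$ in probability.*

*Proof.* Let $T$ be the index of the first bad iterate, or $n$ if there is none. The event $\{t<T\}$ is determined by $z_1,\dots,z_t$, so we may multiply Lemma 3 by its indicator, take expectations, and sum over $t$. The gaps telescope to $V_m-V_T\le c$. Dividing by $\kappa c/2$ gives

$$\mathbb E\sum_{t=m}^{T-1}\frac{\|\nabla Z_r(\theta_t)\|^2}{Mt+3\lambda}\le\frac{2+KM^2n/\lambda^2}{\kappa}.$$

For $t\ge\lambda$,

$$\mathbb P(\tilde t=t)\le\frac1{t\ln(n/m)}\le\frac{M+3}{(Mt+3\lambda)\ln(n/m)}.$$

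Apply Markov's inequality to $\|\nabla Z_r(\tilde\theta_n)\|^2\,\mathbf 1[\lambda\le\tilde t<T]$. The indicator vanishes with probability at most $\delta_{C,r,n}+\mathbb P(\tilde t<\lambda)$. ∎

The range $\lambda=\Omega(n^{2/3})$ of ML is a special case.

## 4 Counterexamples

We now show that Assumptions 5 and 6 cannot be omitted, whatever the method of proof. By the *printed hypotheses* we mean those listed in Theorem 10 of ML:

- Assumptions 1–4 hold, $\psi'(0)<0$, and the loss has a bounded, continuous third derivative.
- $\lambda=\Omega(n^{2/3})$ and $m=o(n)$.
- $\delta_{C,r,n}\to0$ for some $C$.

Both propositions are proved in the appendix.

**Proposition 5.** *Under Assumptions 1–4, if $\nabla Z_r(0)\ne0$ and $m=o(n)$, then Assumption 6 is necessary for $\nabla Z_r(\tilde\theta_n)\to0$ in probability. Convergence can fail under the printed hypotheses together with Assumption 5.*

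**Proposition 6.** *Convergence can fail under the printed hypotheses together with Assumption 6, even with $\lambda\le m$ and a score that is affine in $\theta$.*

## 5 Related Work and Discussion

The algorithm in this form, the loss $Z_r$, Theorem 2 and the convergence statement are due to ML. Theirs is the only earlier proof of that statement that we know. Guillory et al. (2009) had related online active learning to non-convex losses, and the pointwise identity in Section 3.2 is an instance of the *equivalent loss* of Liu and Li (2023). The convergence results of Raj and Bach (2022), Liu and Li (2023) and Haimovich et al. (2024) concern explicit gradient updates, where the difficulty caused by retraining does not arise.

Our potential has close relatives. It can be written as

$$V_t=\max_u\big\{cF(u)-[L_t(u)-L_t(\theta_t)]\big\},$$

which is an upper Bregman–Moreau envelope generated by the training objective. Davis and Drusvyatskiy (2019) analyze stochastic gradient methods through the lower Moreau envelope, and Zhang and He (2018) extend this to mirror descent with a fixed Bregman divergence. Comparing a minimum with a perturbed minimum is also the basis of equilibrium propagation (Scellier and Bengio, 2017), where a negative perturbation is known to give an upper bound on the cost (Scellier et al., 2023).

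Completing the square as in Lemma 1 is standard for follow-the-regularized-leader (McMahan, 2017). Liu et al. (2025) treat its linearized form on non-convex objectives by a reduction to stochastic gradient descent. The random output index goes back to Ghadimi and Lan (2013).

What we add is the use of this gap for retraining, where the geometry is random and changes with every label. Both minima receive the same new loss, so its value cancels. The sign of the perturbation means that we need only a lower bound on that loss, which convexity supplies. As a result, the preconditioner never has to be computed. Lemma 3 gives descent of the gap, which is all that convergence needs. We neither use nor reprove the separate descent-direction result of ML (their Theorem 9).

## References

- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
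- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- A. Guillory, E. Chastain and J. Bilmes. Active learning as non-convex optimization. *AISTATS*, 2009.
- D. Haimovich et al. On the convergence of loss and uncertainty-based active learning algorithms. *NeurIPS*, 2024. arXiv:2312.13927.
- D. Lewis and W. Gale. A sequential algorithm for training text classifiers. *SIGIR*, 1994.
- S. Liu and X. Li. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719, 2023.
- T. Liu, E. M. Saad, W. Kotłowski and F. Orabona. Dual averaging converges for nonconvex smooth stochastic optimization. arXiv:2505.21394, 2025.
- H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 2017.
- S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*, 2018. Statements and numbering follow arXiv:1812.01815.
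- A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. *ICML*, 2022. arXiv:2110.15784.
- B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.*, 2017.
- B. Scellier et al. Energy-based learning algorithms for analog computing: a comparative study. *NeurIPS*, 2023. arXiv:2312.15103.
- S. Zhang and N. He. On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781, 2018.

## 6 Appendix

The two parts of the appendix prove Propositions 5 and 6. Section 3 uses neither.

### 6.1 Dominant Regularization

*Proof of Proposition 5.* From $\nabla L_t(\theta_t)=0$ we get $\|\theta_t\|\le Mt/(2\lambda)$. By continuity of $\nabla Z_r$, there is $\epsilon\in(0,1)$ such that $\|\nabla Z_r(\theta_t)\|\ge\epsilon$ whenever $t<\epsilon\lambda$. Convergence thus forces $\mathbb P(\tilde t<\epsilon\lambda)\to0$. Moreover,

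$$\mathbb P(\epsilon\lambda\le\tilde t<\lambda)\le\frac{1}{\epsilon\ln(n/m)}\to0,$$

so Assumption 6 follows.

For the second claim, let $p^*$ be the point mass at $x=y=1$ and let $S=\theta x$. Take a smoothed hinge loss, a smooth $q$ with $q(0)>0$, any $m=o(n)$, and $\lambda=n^2$. All iterates satisfy $|\theta_t|\le M/(2n)$, so $\delta_{1,r,n}=0$ for large $n$. However, $Z_r'(\tilde\theta_n)\to-q(0)/(Q_\infty r)\neq0$. ∎

### 6.2 A Rough Acceptance Function

The idea behind Proposition 6 is that a merely continuous $q$ can be prescribed at finitely many scores for each budget. Small changes at those scores make one coordinate oscillate across a saddle of $Z_r$.

*Proof of Proposition 6.* Write $\theta=(\alpha,\beta,\gamma)$, and let $\mathcal B$ be the open ball of radius $3$. Inputs are $x=(b,w)\in\mathbb R\times\mathbb R^3$, with $S=b+w\cdot\theta$. All labels are $+1$, and $r=1$.

For a large constant $B$, choose a convex $C^3$ function $\psi$ that has slope $-10$ on $(-\infty,B-3]$ and equals $(B-s)_+^4/4$ for $s\ge B-2$.

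**The distribution.** Let $s_0=1/2$. For $k\ge1$, let $s_k\le s_{k-1}/10$ be small positive rationals, specified below. Put $\varepsilon_k=e\,s_k/300$, where $e$ is Euler's number, and

$$w_{0,\pm}=(1,\pm1,0),\qquad w_{k,\pm}=2^{-k}(\pm\varepsilon_k,0,1)\quad(k\ge1).$$

Three *anchor* atoms, each of mass $1/6$, have scores $B-1+\beta$, $B-1-\beta$ and $B-1+\gamma$. Each index $j=(k,\pm)$ contributes two more atoms, each of mass $2^{-k}/16$, with scores $b_j+w_j\cdot\theta$ and $b_j'-w_j\cdot\theta$. Set

$$q(b_j+s)=\tfrac12+f_j(s),\qquad q(b_j'-s)=\tfrac12-f_j(s)\qquad(|s|\le5\cdot2^{-k}).$$

Here $f_{0,\pm}(s)=\pm s/10$. For $k\ge1$, the function $f_{k,\pm}$ will be continuous, bounded by $1/(k+1)$, and zero unless $|2^ks-1+s_k|<s_k/5$.

These intervals have summable lengths. Choose the offsets to place them from left to right, with gaps, in a bounded part of $(1,\infty)$. Since $\sup|f_j|\to0$, the function $q$ extends to a continuous even function with values in $[0,1]$. For $B$ large, we can take it to vanish for $|s|\ge B-4$. The printed hypotheses on $\ell$, $\psi$, $q$, $S$ and $p^*$ now hold.

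On $\mathcal B$, anchors are never queried and $a_r=1/4$. The mean slope $w$ of a queried point is

$$\tfrac1{10}(\beta,\alpha,0)+\sum_{k\ge1,\,\pm}2^{-k-1}f_{k,\pm}(w_{k,\pm}\cdot\theta)\,w_{k,\pm}.\tag{1}$$

Theorem 2 therefore gives $\partial_\beta Z_r=-\alpha/(4\kappa)$ on $\mathcal B$. On the slab

$$A_k=\{\theta\in\mathcal B:|\gamma-1+s_k|<s_k/10\},$$

only the terms with index $k$ survive in the sum in (1). On $A_0$, none survive.

**The iterates.** Fix $k\ge1$ and put

$$R=(1-s_k)/s_k^3,\qquad\lambda=m/(12R),\qquad n=(k+1)m.$$

Let $Y_t$ be $5/\lambda$ times the sum of the slopes of the non-anchor points among $z_1,\dots,z_t$. Let $\ell_i$ be the loss of anchor $i$, and $N_i$ its count in the seed. On $\mathcal B$, up to a constant,

$$\frac{L_t(\theta)}{2\lambda}=\tfrac12\|\theta\|^2+\sum_{i=1}^3\frac{N_i}{2\lambda}\ell_i(\theta)-Y_t\cdot\theta.\tag{2}$$

The minimizer $\hat\theta_t$ of the right side over $\mathbb R^3$ equals $\theta_t$ whenever it lies in $\mathcal B$.

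As $m\to\infty$, each $N_i/(2\lambda)\to R$ in probability. Let $\Phi(Y)$ be the minimizer with these coefficients replaced by $R$ and with $Y_t$ replaced by $Y$. Strong convexity and the bounded gradients of $\ell_i$ give $\max_t\|\hat\theta_t-\Phi(Y_t)\|\to0$ in probability. The map $\Phi$ is $1$-Lipschitz and increasing in each coordinate. It has a Lipschitz inverse, and for $|\beta|,|\gamma|\le1$,

$$\Phi^{-1}(\theta)=\big(\alpha,\ \ \beta+R(6\beta+2\beta^3),\ \ \gamma-R(1-\gamma)^3\big).$$

**A target path.** Use the time $\tau_t=5(t-m)/\lambda\in[0,60kR]$. With $\nu=R^{-1/2}$ and $\zeta=s_k/(1200kR)$, define

$$Y^*(\tau)=\Big(\sin\nu\tau,\ \frac{1-\cos\nu\tau}{10\nu},\ \zeta\tau\Big),\qquad\theta^*=\Phi(Y^*).$$

Then $\alpha^*=\sin\nu\tau$ and $|\beta^*|\le\nu/30$, while $\gamma^*$ increases from $1-s_k$ by at most $s_k/20$. So the open $s_k/20$-neighborhood of the path lies in $A_k$. Direct substitution gives

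$$\frac{dY^*}{d\tau}=\tfrac1{10}(\beta^*,\alpha^*,0)+2^{-k-1}\sum_\pm g_\pm w_{k,\pm},\qquad g_\pm=4^k\Big(\zeta\pm\frac{\nu\cos\nu\tau-\beta^*/10}{\varepsilon_k}\Big).$$

We have $|g_\pm|=O(4^k\sqrt{s_k})$ with an absolute constant. Choose all the $s_k$ in advance so that $|g_\pm|\le1/(k+1)$.

Since $\tau\mapsto\gamma^*$ is bi-Lipschitz, we can regard $g_\pm$ as Lipschitz functions of $\gamma$, extended by constants. Thus $dY^*/d\tau=D(\Phi(Y^*))$ for the Lipschitz field

$$D(\theta)=\tfrac1{10}(\beta,\alpha,0)+2^{-k-1}\sum_\pm g_\pm(\gamma)\,w_{k,\pm}.$$

**Tracking the path.** Consider an auxiliary process that uses $g_\pm(\gamma)$ in place of $f_{k,\pm}(w_{k,\pm}\cdot\theta)$ in the acceptance probabilities. We apply the standard fluid-limit argument. Up to and including the first exit of $\hat\theta_t$ from $A_k$,

$$Y_t=Y_m+\frac5\lambda\sum_{i=m}^{t-1}D(\hat\theta_i)+W_t,$$

where $W_t$ is a martingale. The non-anchor seed slopes have mean zero, so $Y_m$ and $W_t$ both have second moment $O(n/\lambda^2)$. This tends to zero as $m\to\infty$ with $k$ fixed.

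Doob's maximal inequality and the discrete Gronwall inequality now give $\max_t\|\hat\theta_t-\theta^*(\tau_t)\|\to0$ in probability, up to the exit. Hence, with probability tending to one, there is no exit and

$$\|\theta_t-\theta^*(\tau_t)\|<s_k/20\quad\text{for all }m\le t\le n.\tag{3}$$

Fix $m=m_k$ so large that (3) has probability above $1-1/k$, that $\lambda\ge n^{2/3}$, and that the budgets $n_k=(k+1)m_k$ increase. There are countably many possible runs, so finitely many runs satisfying (3) already have total probability above $1-1/k$. Let $E_k\subset A_k$ be the finite set of their iterates.

**Realizing the auxiliary process.** On $E_k$, the first-order conditions for (2) show that $\gamma$ is algebraic and $\alpha\in\mathbb Q+\mathbb Qe$. Since $e$ is transcendental, each of the numbers

$$\gamma\pm\varepsilon_k\alpha\in\gamma+\mathbb Qe+\mathbb Qe^2$$

determines $\gamma$. We may therefore define $f_{k,\pm}(w_{k,\pm}\cdot\theta)=g_\pm(\gamma)$ for $\theta\in E_k$. Interpolate linearly, with value zero at the ends of the permitted support.

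The chosen runs then have the same probabilities under uncertainty sampling as under the auxiliary process. So (3) holds at budget $n_k$ with probability above $1-1/k$.

**Failure of convergence.** As a function of $t$, $\sin\nu\tau_t$ has period $2\pi\lambda/(5\nu)=\pi\nu m_k/30$. This tends to infinity and is $o(m_k)$, so the weight $1/t$ is asymptotically constant over each period. Hence $\mathbb P(|\sin\nu\tau_{\tilde t}|\ge1/2)\to2/3$. By (3) and $\partial_\beta Z_r=-\alpha/(4\kappa)$,

$$\liminf_{k\to\infty}\ \mathbb P\Big(\|\nabla Z_r(\tilde\theta_{n_k})\|\ge\frac1{16\kappa}\Big)\ge\frac23 .$$

It remains to specify the budgets outside $\{n_k\}$. For these, take $m=\lceil n/J\rceil$, $R=4$ and $\lambda=m/48$, with the constant path $Y^*=0$, $\theta^*=(0,0,\tfrac12)\in A_0$. For each fixed $J$, the same tracking argument keeps the iterates in $A_0$ with probability tending to one. Let $J\to\infty$ slowly enough to preserve this and to keep $\lambda\ge n^{2/3}$ for large $n$.

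Over all budgets, we then have $\delta_{3,1,n}\to0$, $m=o(n)$, $\lambda=\Omega(n^{2/3})$ and $\lambda\le m$. ∎
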